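\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Nb}{\mathbb{N}}
\newcommand{\Zb}{\mathbb{Z}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Xbf}{\mathbf{X}}
\newcommand{\Ybf}{\mathbf{Y}}
\newcommand{\Wbf}{\mathbf{W}}
\newcommand{\xbf}{\mathbf{x}}
\newcommand{\ybf}{\mathbf{y}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\I}{\mathcal{I}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Mod}{Mod}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\cl}{cl}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\begin{document}

\title[Relational exchangeability for countable relations]{Relational exchangeability for countable relations: the exact range of the representation theorem}
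\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Crane and Dempsey showed that a relationally exchangeable structure with finite relations is a mixture of i.i.d.\ sequences built from recurring elements and blips. We determine all Borel classes of countable structures for which this conclusion holds. There are exactly two obstructions: an automorphism group that involves the infinite symmetric group, and a copy of the relation $E_0$ inside isomorphism with named elements. In particular, the representation holds for two-sided infinite paths and for all connected, locally finite, vertex-transitive graphs, but fails for trees of maximum degree three. We also find the exact, strictly smaller, range of the theorem when only the finite restrictions are assumed exchangeable.
\end{abstract}

\maketitle

\section{Introduction}\label{section:introduction}

Suppose that routes $X_1,X_2,\ldots$ through a network are recorded and the names of the nodes are then erased. What remains is the shape of each route and the way in which different routes overlap. If the law of this object does not depend on the order of recording, it is called \emph{relationally exchangeable}. Crane and Dempsey \cite[Theorem 2.6]{CD} proved that it can then be generated by choosing a random distribution and drawing the routes independently from it. Some nodes have permanent names and recur. The others, called \emph{blips}, are created afresh for each route.

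Their theorem allows the routes to be replaced by finite relational structures of any signature. For singletons it is Kingman's paintbox theorem \cite{Kingman}. The representations of edge exchangeable hypergraphs \cite{CDedge,Janson} and of feature and trait allocations \cite{BPJ,CCB} have the same form. In all of these results each observation involves finitely many elements. The proofs, following Aldous \cite{Aldous}, attach independent uniform labels to the elements and apply de Finetti's theorem to the labeled observations.

Now let each route be infinite in both directions. A labeled route is a point of $[0,1]^{\Zb}$ modulo shifts. This quotient is not a standard Borel space, and the argument stops. We shall see that the representation is still true, although it becomes false if we assume invariance only under permutations that move finitely many indices.

For a second example, allow leaves to be attached to some nodes of each infinite route. Then the representation fails, even when all permutations are allowed and no two routes meet. For a third, let $X_i$ be the bare set $\Zb\setminus\{i\}$. Reordering this sequence does not change its isomorphism type. It has no representation, because in an i.i.d.\ sequence no element is absent exactly once.

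Our main result, Theorem \ref{thm:main}, decides the question for every isomorphism-closed Borel class $\R$ of countable structures.
\begin{itemize}
\item All relationally exchangeable structures with relations in $\R$ have the Crane--Dempsey representation if and only if no member of $\R$ has an automorphism group involving $S_\infty$, and isomorphism of members of $\R$ with named elements does not contain $E_0$, the relation of eventual equality of binary sequences.
\item If only the finite restrictions are assumed exchangeable, then the representation always holds if and only if all the automorphism groups have only finite orbits and isomorphism on $\R$ does not contain $E_0$.
\end{itemize}
Finite structures satisfy both criteria, so the theorem of \cite{CD} is a special case.

Sufficiency in the second statement is a modest extension of the random labeling argument. Sufficiency in the first needs a different proof. It uses the classification of nonsingular actions of $S_\infty$ by Nessonov \cite{Nessonov} and Tsankov \cite{Tsankov}, and Allison's description of the groups that do not involve $S_\infty$ \cite{Allison}. Necessity rests on three constructions, one of which shows that de Finetti's theorem fails modulo $E_0$. That de Finetti's theorem can fail outside standard Borel spaces was found by Dubins and Freedman \cite{DF}. Our example works by another mechanism, suggested by the gap between non-signalling and classical strategies in games with independent questions; see \cite{BH} for de Finetti theorems in that setting. Gerstenberg \cite{Gerstenberg} gives general functional representations for exchangeable data whose finite restrictions lie in standard Borel spaces. That hypothesis fails already for two overlapping infinite routes.

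\section{Relational Exchangeability for Countable Relations}\label{section:main}

We write $\Nb$ for the index set, $\Zb_+$ for the positive integers when they serve as names of elements, and $[n]=\{1,\ldots,n\}$. The group $S_\infty$ of \emph{all} permutations of $\Nb$ carries the topology of pointwise convergence. The pointwise stabilizer of $I\subset\Nb$ is $S_{(I)}$, and $S_{>n}:=S_{([n])}$. A permutation is \emph{finitary} if it moves finitely many points. For every open subgroup $V\leq S_\infty$ there is a unique finite set $I(V)$ such that $V$ contains $S_{(I(V))}$ and preserves $I(V)$ setwise \cite{DNT}. A Polish group \emph{involves} $S_\infty$ if some closed subgroup has a continuous homomorphism onto $S_\infty$. Such a homomorphism is automatically open.

\subsection{Relational structures}

Fix a countable relational signature. The structures $\A$ with $\dom\A\subseteq\Zb$, finite or infinite, form a compact metrizable space when coded by the indicators of their domains and relations. Throughout, $\R$ is a Borel subset of this space that is closed under isomorphism. Structures on other countable sets are moved into $\Zb$ by a fixed injection.

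For $\xbf=(x_i)_{i\geq1}\in\R^{\Nb}$, put $\dom\xbf=\bigcup_i\dom x_i$ and $\xbf^\sigma=(x_{\sigma(i)})_{i\geq1}$. We write $\xbf\cong\xbf'$ if a single bijection $\dom\xbf\to\dom\xbf'$ carries $x_i$ to $x_i'$ for every $i$. An \emph{invariant event} is a Borel subset of $\R^{\Nb}$ closed under $\cong$. A \emph{local event} has the form $\{(x_1,\ldots,x_n)\in B\}$, where $B\subseteq\R^n$ is Borel and closed under the corresponding isomorphism of $n$-tuples. For a random $\Xbf\in\R^{\Nb}$, the law of the unlabeled structure $\Xbf_{\cong}$ is the restriction of the law of $\Xbf$ to invariant events. Tsirelson \cite{Tsirelson} uses the same convention for random countable sets.

\begin{defn}\label{defn:exch}
The structure $\Xbf_{\cong}$ is \emph{relationally exchangeable} if $\Pb(\Xbf^\sigma\in B)=\Pb(\Xbf\in B)$ for all $\sigma\in S_\infty$ and all invariant events $B$. It is \emph{locally exchangeable} if this holds for all local events $B$.
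\end{defn}

For finite relations, the finite restrictions determine the isomorphism type by K\"onig's lemma, and both notions reduce to that of \cite{CD}.

The models are those of \cite{CD}, with infinite domains allowed. For $\ybf\in\R^{\Nb}$, form $\ybf^\dagger$ by replacing each non-positive element $z$ of $y_i$ by a new element $(z,i)$, leaving positive elements unchanged. For a probability measure $f$ on $\R$, let $\varepsilon_f$ be the law of $\Ybf^\dagger_{\cong}$ with $Y_1,Y_2,\ldots$ i.i.d.\ from $f$. For a probability measure $\phi$ on the space of all such $f$, put
\[
\varepsilon_\phi=\int\varepsilon_f\,\phi(df).
\]
Every $\varepsilon_\phi$ is relationally exchangeable. By de Finetti's theorem, these are exactly the laws of $\Ybf^\dagger_{\cong}$ for exchangeable sequences $\Ybf$ in $\R$.

Write $\A\cong_+\A'$ if $\A$ and $\A'$ have the same positive elements and some isomorphism $\A\to\A'$ fixes all of them. This is \emph{isomorphism with named elements}. The isomorphism type of $\ybf^\dagger$ depends only on the $\cong_+$-classes of the $y_i$.

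A \emph{reduction} of an equivalence relation $E$ to another, $E'$, is a Borel map $F$ such that $w\,E\,w'$ if and only if $F(w)\,E'\,F(w')$. A relation is \emph{smooth} if it reduces to equality of real numbers, and it \emph{contains $E_0$} if $E_0$ reduces to it. If $\cong$ on $\R$ contains $E_0$, then so does $\cong_+$, since we can make all elements non-positive. We use the following standard facts; see \cite{BK,Gao,Kechris}.
\begin{itemize}
\item[(D1)] A Borel equivalence relation is smooth if and only if it does not contain $E_0$ \cite{HKL}. By the zero--one law, $E_0$ is not smooth on any Borel set of full fair-coin measure.
\item[(D2)] A smooth orbit relation of a Borel action of a Polish group has a Borel \emph{selector}, that is, a map that is constant on each class and takes its value in that class (Burgess).
\item[(D3)] Disjoint analytic sets that are invariant under an analytic equivalence relation are separated by an invariant Borel set.
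\item[(D4)] Every Borel action of $\Sym(\Zb_+)$ on a standard Borel space has an equivariant Borel embedding into the compact space $\Mod(L)$ of $L$-structures on $\Zb_+$, for some countable relational $L$ (Becker--Kechris). Every invariant Borel subset of $\Mod(L)$ is defined by a sentence of $L_{\omega_1\omega}$ (L\'opez-Escobar).
\end{itemize}
By (D3), two laws that agree on invariant Borel sets agree on each invariant analytic set $S$: separate $S$ from the saturation of a compact subset of its complement, and use inner regularity.

\subsection{Three obstructions}

The first construction generalizes the example $X_i=\Zb\setminus\{i\}$. For a structure $\A$ and sets $D_i\subseteq\dom\A$, let $\A[D_1,D_2,\ldots]$ be the sequence whose $i$th term is $\A$ with each $v\in D_i$ replaced by a new element $(v,i)$.

\begin{prop}\label{prop:involve}
If $\Aut(\A)$ involves $S_\infty$ for some $\A\in\R$, then some relationally exchangeable structure has no law of the form $\varepsilon_\phi$.
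\end{prop}

\begin{proof}
Let $H\leq\Aut(\A)$ be closed and let $\pi:H\to S_\infty$ be a continuous surjective homomorphism. By continuity, the stabilizer of some finite tuple does not map onto $S_\infty$. Take a shortest such tuple $(\bar b,a)$ and replace $H$ by the stabilizer $H_{\bar b}$. Then $\pi(H)=S_\infty$ and $\pi(H_a)\neq S_\infty$.

For $v\in\dom\A$ put $I_v=I(\pi(H_v))$. We have $I_{hv}=\pi(h)I_v$ and $I_a\neq\emptyset$. Let $D_i=\{v:i\in I_v\}$ and $\xbf=\A[D_1,D_2,\ldots]$. If $\pi(h)=\sigma$, the map $v\mapsto hv$, $(v,i)\mapsto(hv,\sigma(i))$ shows that $\xbf\cong\xbf^\sigma$. So the deterministic structure $\xbf_{\cong}$ is relationally exchangeable. The element $a$ is absent from a finite, nonzero number of its terms. Under $\varepsilon_f$, almost surely no element has this property.
\end{proof}

The second construction separates the two notions in Definition \ref{defn:exch}.

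\begin{prop}\label{prop:orbit}
If $\Aut(\A)$ has an infinite orbit for some $\A\in\R$, then there is a structure whose law is invariant under all finitary permutations but agrees with no $\varepsilon_\phi$ on local events. This structure is locally exchangeable.
\end{prop}

\begin{proof}
Let $O$ be an infinite orbit. By Neumann's lemma \cite{Neumann}, any finite subset of $O$ can be moved off any other by an automorphism. We define surjections $P_k$ from finite subsets of $O$ onto $[k]$. Let $P_1$ have a one-point domain. Given $P_k$, choose $g_{k,\rho}\in\Aut(\A)$ for $\rho\in\Sym([k+1])$ so that the sets $g_{k,\rho}(\dom P_k)$ are disjoint, and put
\[
P_{k+1}=\bigcup_\rho\ \rho\circ P_k\circ g_{k,\rho}^{-1}.
\]
Let $\tau_k\in\Sym([k])$ be independent and uniform. Define
\[
\rho_k=\tau_{k+1}^{-1}\tau_k,\qquad h_1=\mathrm{id},\qquad h_{k+1}=g_{k,\rho_k}h_k,\qquad Q_k=\tau_k\circ P_k\circ h_k.
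\]
Then $Q_{k+1}$ extends $\tau_{k+1}\rho_kP_kh_k=Q_k$. With $Q=\bigcup_kQ_k$, the sets $D_i=Q^{-1}(i)$ are nonempty and disjoint. Let $\Xbf=\A[D_1,D_2,\ldots]$.

Fix $\pi\in\Sym([n])$, replace $\tau_k$ by $\pi\tau_k$ for all $k\geq n$, and mark the resulting objects with primes. Then $\Xbf'$ has the same law as $\Xbf$. Since $\rho_k'=\rho_k$ for $k\geq n$, we have $Q'=\pi\circ Q\circ h_n^{-1}h_n'$, and so $(\Xbf')^\pi\cong\Xbf$. This proves finitary invariance. Local exchangeability follows because every permutation agrees on $[n]$ with a finitary one.

Some element lies in $X_2$ and $X_3$ but not in $X_1$. Moreover, for every $n$, each element common to $X_2$ and $X_3$ is absent from at most one of $X_1,\ldots,X_n$. These are local events, and they cannot all have probability one under $\varepsilon_\phi$: a positive element that is absent once is almost surely absent infinitely often.
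\end{proof}

The third construction does not depend on any automorphism. Give $U_k=\mathbb{F}_2^{10k}$ and $V_k=\mathbb{F}_2^{2k}$ nondegenerate alternating bilinear forms $\langle\cdot,\cdot\rangle$. On $\mathcal{W}=\prod_kU_k\times\prod_kV_k$, put $(u,v)\sim(u',v')$ if $u=u'$ and $v(k)=v'(k)$ for all large $k$. This relation reduces to $E_0$: concatenate fixed-length binary codes of $(u(1),\ldots,u(k),v(k))$ for $k=1,2,\ldots$. Consider the following property of a random pair $((u,v),(u',v'))$:
\begin{equation}\label{eq:star}
\begin{gathered}
u\text{ and }u'\text{ are independent and uniform, and almost surely}\\
\langle v(k),v'(k)\rangle=\langle u(k),u'(k)\rangle\text{ for all large }k.
\end{gathered}
\end{equation}
It depends only on the probabilities of Borel sets that are $\sim$-invariant in each coordinate.

\begin{lemma}\label{lemma:game}
\textup{(i)} The first two terms of an exchangeable sequence in $\mathcal{W}$ never satisfy \eqref{eq:star}.

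\textup{(ii)} There is a random sequence $\Wbf$ in $\mathcal{W}$ in which every two terms satisfy \eqref{eq:star} and such that, for every $\sigma\in S_\infty$, the sequences $\Wbf$ and $\Wbf^\sigma$ have the same law after each term is changed by a deterministic map preserving its $\sim$-class.
\end{lemma}

\begin{proof}
(i) Suppose otherwise, and let $\nu$ be the directing measure. For Borel $C$, independence of $u$ and $u'$ gives $\mathbb{E}[\nu(u\in C)^2]=\Pb(u\in C)^2$. Hence $u$ is uniform under almost every $\nu$. For $b\in V_k$ let $g_b(a)=\nu(v(k)=b\mid u(k)=a)$. The matrix $((-1)^{\langle a,a'\rangle})_{a,a'\in U_k}$ has orthogonal rows, so its operator norm is $|U_k|^{1/2}$. Therefore
\begin{align*}
\left|\mathbb{E}\big[(-1)^{\langle u(k),u'(k)\rangle+\langle v(k),v'(k)\rangle}\mid\nu\big]\right|
&\leq\sum_{b,b'}\frac{1}{|U_k|^2}\Big|\sum_{a,a'}g_b(a)g_{b'}(a')(-1)^{\langle a,a'\rangle}\Big|\\
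&\leq|V_k|^2|U_k|^{-1/2}=2^{-k}.
\end{align*}
But \eqref{eq:star} forces the unconditional expectation to tend to $1$.

(ii) Let $u_1,u_2,\ldots$ be independent and uniform. Given these, and independently for each $k$, choose $(v_1(k),\ldots,v_k(k))$ uniformly among the linearly independent $k$-tuples in $V_k$ with
\[
\langle v_i(k),v_j(k)\rangle=\langle u_i(k),u_j(k)\rangle,\qquad i,j\leq k.
\]
Put $v_i(k)=0$ for $i>k$, and $W_i=(u_i,v_i)$.

If any $r<k$ of the vectors have been chosen, the linear conditions on another have $2^{2k-r}$ solutions. The number of solutions in the span of the chosen vectors is at most $2^r<2^{2k-r}$ and depends only on the prescribed pairings. So admissible tuples exist, and each subfamily is uniform among the linearly independent families with its own prescribed pairings.

Property \eqref{eq:star} is clear. Given $\sigma$, let $I_k=\{i\leq k:\sigma(i)\leq k\}$. In both $\Wbf$ and $\Wbf^\sigma$, replace the $V_k$-coordinate of the $i$th term by $0$ whenever $i\notin I_k$. Each term changes in finitely many coordinates, and the two new sequences have the same law by the previous paragraph.
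\end{proof}

\begin{prop}\label{prop:E0}
\textup{(i)} If $\cong$ on $\R$ contains $E_0$, then some relationally exchangeable structure agrees with no $\varepsilon_\phi$ on local events.

\textup{(ii)} If $\cong_+$ on $\R$ contains $E_0$, then some relationally exchangeable structure has no law of the form $\varepsilon_\phi$.
\end{prop}

\begin{proof}
(i) Let $F$ reduce $\sim$ to $\cong$, with all elements of $F(w)$ non-positive, and let $\Xbf=(F(W_1),F(W_2),\ldots)^\dagger$. By Lemma \ref{lemma:game}(ii), $\Xbf_{\cong}$ is relationally exchangeable. Suppose it agrees on local events with $\Ybf^\dagger_{\cong}$, where $\Ybf$ is exchangeable. The laws of the first two terms then agree on invariant analytic sets. In particular, each $Y_i$ is almost surely isomorphic to some $F(w)$. The Jankov--von Neumann theorem chooses such a $w=F^*(Y_i)$ by a universally measurable map $F^*$. The sequence $(F^*(Y_i))_i$ is exchangeable, and its first two terms satisfy \eqref{eq:star}. This contradicts Lemma \ref{lemma:game}(i).

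(ii) Here the names of the positive elements must be made recoverable from the unlabeled structure. Take a reduction of $E_0$ to $\cong_+$. The set of positive elements of its value is $E_0$-invariant, so it equals a fixed set $K$ almost everywhere. If $K=\emptyset$, apply (D1) and part (i). Otherwise choose, for each $m\in K$, a \emph{marker} $\mathcal{M}_m\in\R$ whose only positive element is $m$. Only countably many points are mapped to the $\cong_+$-classes of markers. By (D1), there is thus a reduction $F$ of $\sim$ to $\cong_+$ whose values all have positive set $K$ and are not equivalent to markers.

Let $\eta_1,\eta_2,\ldots$ be i.i.d.\ and independent of $\Wbf$, equal to $0$ with probability $1/2$ and to $m\in K$ with probability $p_m$, where the $p_m$ are positive and distinct. Take $F(W_i)$ as the $i$th term if $\eta_i=0$ and $\mathcal{M}_{\eta_i}$ otherwise, and apply $\dagger$ to get $\Xbf$. Again $\Xbf_{\cong}$ is relationally exchangeable.

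Almost surely, each $m\in K$ is the unique element that occurs in the terms of $\Xbf$ with limiting frequency $1/2+p_m$. Thus we can decode as follows. Give these elements their names $m$, give all other elements non-positive names, discard the terms equivalent to markers, and read the infinitely many remaining terms as $\sim$-classes through $F$. The result depends only on the isomorphism type of the sequence. The set where decoding succeeds and the first two classes lie in a given invariant Borel set is invariant and analytic. For $\Xbf$, the first two classes satisfy \eqref{eq:star}.

If $\Xbf_{\cong}\sim\varepsilon_\phi$, the same is true for $\Ybf^\dagger$, where $\Ybf$ is i.i.d.\ from $f$ given $f\sim\phi$. The frequencies in $\Ybf^\dagger$ are determined by $f$. So the decoded terms, selected as in (i), are conditionally i.i.d.\ given $f$. This again contradicts Lemma \ref{lemma:game}(i).
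\end{proof}

\subsection{Representation theorem}

We now show that there are no other obstructions. We develop the ingredients first and assemble them in Theorem \ref{thm:main}. The absence of $E_0$ enters only through the following lemma.

\begin{lemma}\label{lemma:selector}
Let $E$ be $\cong$ or $\cong_+$, and suppose that $E$ on $\R$ does not contain $E_0$. For any random $\Xbf\in\R^{\Nb}$ there is an $E$-invariant Borel set $\Cc\subseteq\R$, containing all $X_i$ almost surely, such that
\begin{itemize}
\item[(a)] for $\A,\A'\in\Cc$ and finite tuples $\bar a,\bar a'$, the existence of an $E$-isomorphism $(\A,\bar a)\to(\A',\bar a')$ is a Borel condition;
\item[(b)] $E$ has a Borel selector $s$ on $\Cc$.
\end{itemize}
The set $\Cc$ is also invariant under permutations of $\Zb_+$.
\end{lemma}

\begin{proof}
For $\cong_+$, add a unary predicate naming each positive element, so that $E$ is isomorphism in both cases. Scott's back-and-forth relations $\equiv_\xi$, $\xi<\omega_1$, are Borel and decrease with $\xi$ \cite[Chapter 12]{Gao}. The countably many probabilities $\Pb((X_i,\bar a)\equiv_\xi(X_i,\bar b))$ are therefore all constant from some $\xi$ on. Let $\Cc$ consist of those $\A\in\R$ on whose tuples $\equiv_\xi$ and $\equiv_{\xi+1}$ agree. This set has the stated invariance and almost surely contains every $X_i$. By Scott's theorem, the relation in (a) is $\equiv_{\xi+\omega}$ on $\Cc$. So $E$ is Borel on $\Cc$, and smooth by (D1). After doubling the labels that $E$ is allowed to move, we may work with structures that omit infinitely many of those labels. There $E$ is an orbit relation of an infinite symmetric group, and (D2) applies.
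\end{proof}

When all orbits are finite, we can enumerate each relation at random and then use the classical labeling argument.

\begin{prop}\label{prop:compact}
Suppose that $\cong$ on $\R$ does not contain $E_0$ and that $\Aut(\A)$ has only finite orbits for every $\A\in\R$. Then every locally exchangeable $\Xbf_{\cong}$ has law $\varepsilon_\phi$ for some $\phi$.
\end{prop}

\begin{proof}
Apply Lemma \ref{lemma:selector} to $\cong$ and put $\A_i=s(X_i)$. Independently for each $i$, construct $\rho_i:\A_i\to X_i$ by running through $\dom\A_i$ in a fixed order and choosing each image uniformly among the finitely many values for which the partial map extends to an isomorphism. The map $\rho_i$ sends each finite orbit injectively into an orbit of the same size, so it is an isomorphism.

Let $(\xi_z)_{z\in\Zb}$ be independent Uniform$[0,1]$ labels, and put $T_i=(\A_i,\xi\circ\rho_i)$. These variables take values in a standard Borel space. The conditional law of $(T_{i_1},\ldots,T_{i_n})$ given $\Xbf$, for distinct indices, is a fixed isomorphism-invariant Borel function of $(X_{i_1},\ldots,X_{i_n})$. Hence $(T_i)$ is exchangeable, with some directing measure $\nu$.

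The labels that occur in $T_1$ with positive $\nu$-probability are the atoms of countably many marginals of $\nu$. List them as $u_1,u_2,\ldots$, measurably in $\nu$. By conditional independence, almost surely every other label occurs in at most one $T_i$. Fix an injection $\iota$ of $\Zb$ into the non-positive integers. Form $Y_i$ from $\A_i$ by renaming $a$ as $j$ if its label is $u_j$, and as $\iota(a)$ otherwise. The $Y_i$ are i.i.d.\ given $\nu$, and $\Ybf^\dagger\cong\Xbf$ almost surely.
\end{proof}

For infinite orbits we use an induction principle. It is a form of Allison's rank characterization of the groups not involving $S_\infty$ \cite[Theorem 1.3]{Allison}. We include a proof of the form we need, following his route through a closure operator and a generic coloring. Below, $G_B$ is the pointwise stabilizer of $B$, and juxtaposition of finite sets and elements means union.

\begin{lemma}[Allison]\label{lemma:rank}
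Let $M=\dom\A$, and suppose that $G=\Aut(\A)$ does not involve $S_\infty$. Let $t$ assign a set $t(B)\subseteq M$ to each finite $B\subseteq M$. Suppose that $t(B)$ contains every $G_B$-orbit $O$ satisfying one of the following:
\begin{itemize}
\item[(R0)] $|O|=1$;
\item[(R1)] $O\subseteq t(Bc)$ for some $c\in M$;
\item[(R2)] for all $u,v\in O$, either $u\in t(Bv)$ or $v\in t(Bu)$.
\end{itemize}
Then $t(\emptyset)=M$.
\end{lemma}

\begin{proof}
Let $\cl$ be the smallest assignment obeying the rules. It is $G$-equivariant. It is monotone because $B\mapsto\bigcap_{B'\supseteq B}\cl(B')$ also obeys the rules.

\emph{Step 1: if $c\in\cl(B)$, then $\cl(Bc)=\cl(B)$.} It suffices to check that
\[
t'(B)=\{c:\cl(B'c)=\cl(B')\text{ for all finite }B'\supseteq B\}
\]
obeys the rules. Let $O$ be a $G_B$-orbit satisfying one of (R0)--(R2) for $t'$. Take $c\in O$, $B'\supseteq B$ and $a\in\cl(B'c)$. We must show that $O'=G_{B'}a$ lies in $\cl(B')$. For $u\in O'$, the set $U(u)=\{c'\in O:u\in\cl(B'c')\}$ is nonempty.

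In case (R0), $O'\subseteq\cl(B'c)$. In case (R1), with $O\subseteq t'(Bd)$, we have $\cl(B'c')\subseteq\cl(B'dc')=\cl(B'd)$ for $c'\in O$, so $O'\subseteq\cl(B'd)$. In both cases (R1) applies to $O'$. In case (R2), the sets $\cl(B'c')$, $c'\in O$, form a chain under inclusion, and hence so do the sets $U(u)$. If $U(u)\subseteq U(v)$ and $c'\in U(u)$, equivariance gives $G_{B'u}v\subseteq\cl(B'c')$, so $v\in\cl(B'u)$ by (R1). Thus (R2) applies to $O'$.

\emph{Step 2: separation.} Write $P\perp_CQ$ if $P\cap\cl(CQ)$ and $Q\cap\cl(CP)$ both lie in $\cl(C)$. We show by induction on $|P|+|Q|$ that, for all finite $C,P,Q$, some $g\in G_C$ has $gP\perp_CQ$. By Step 1 we may assume that $P$ and $Q$ are nonempty and disjoint from $\cl(C)$. Also by Step 1, the relation $u\leq v$ defined by $u\in\cl(Cv)$ is a preorder.

Let $P=\{a\}$ and $Q=\{b\}$. If the claim fails, every element of $G_Ca$ is comparable with every element of $G_Cb$. By (R2) there are incomparable $u,v\in G_Ca$. By (R1) some $b'\in G_Cb$ has $b'\not\leq u$, so $u\leq b'$. Each $v'\in G_{Cu}v$ is incomparable with $u$, so $b'\not\leq v'$, and hence $v'\leq b'$. Now (R1) gives $v\leq u$, a contradiction.

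Otherwise we may assume by symmetry that $|Q|\geq2$. Let $b$ be minimal in $Q$. Move $P$ by $G_C$ so that $P\perp_C\{b\}$, and then by $G_{Cb}$ so that also $P\perp_{Cb}Q\setminus\{b\}$. Then $P\cap\cl(CQ)\subseteq P\cap\cl(Cb)\subseteq\cl(C)$. If $q\in Q\cap\cl(CP)$, then $q\leq b$, so $b\leq q$ by minimality. This gives $b\in\cl(CP)$, which is false. Thus $P\perp_CQ$.

\emph{Step 3: coloring.} For finite partial maps $p,q$ from $M$ to $\Nb\cup\{0\}$, write $p\preceq q$ if $q$ extends $p$ and vanishes on $(\dom q\setminus\dom p)\cap\cl(\dom p)$. This order is preserved by $G$ and by permutations of the nonzero colors. If $r\preceq p$ and $r\preceq q$, Step 2 gives $g\in G_{\dom r}$ such that $(p\circ g^{-1})\cup q$ is a function lying above both $p\circ g^{-1}$ and $q$. Any point can be added with color $0$.

Meeting countably many requirements in turn, we obtain a chain $\emptyset=p_0\preceq p_1\preceq\cdots$ whose union $\chi$ is defined on all of $M$ and which has the following property. Call $r$ \emph{strong} if $r\preceq p_n$ for some $n$. Whenever $r$ is strong and $r\preceq p$, the map $p\circ g^{-1}$ is strong for some $g\in G_{\dom r}$.

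Fix $\sigma\in S_\infty$ and set $\sigma(0)=0$. By this property, the maps $g|_{\dom r}$ with $g\in G$ and with both $r$ and $\sigma\circ r\circ g^{-1}$ strong form a back-and-forth system. So some $h\in G$ has $\chi\circ h=\sigma\circ\chi$. If $\cl(\emptyset)\neq M$, every nonzero color occurs in $\chi$. The closed subgroup of $G$ that preserves $\chi^{-1}(0)$ and permutes the other color classes then maps continuously onto $S_\infty$. Hence $\cl(\emptyset)=M$.
\end{proof}

\emph{Until Theorem \ref{thm:main}, assume that $\Xbf_{\cong}$ is relationally exchangeable, that $\cong_+$ on $\R$ does not contain $E_0$, and that no $\Aut(\A)$, $\A\in\R$, involves $S_\infty$.}

Let $\I_k$ be the $\sigma$-field of isomorphism-invariant Borel sets of pairs $(\xbf,\bar a)$ with $\bar a\in(\dom\xbf)^k$. For $D\in\I_{k+1}$, write $D(\xbf,\bar a)=\{c:(\xbf,\bar a,c)\in D\}$. Choose summable weights $w(\bar a)>0$ and define a finite measure on $\I_k$ by
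\[
m_k(D)=\sum_{\bar a\in\Zb^k}w(\bar a)\,\Pb((\Xbf,\bar a)\in D).
\]
A set $D$ is null exactly when the invariant event $\{\exists\bar a\ (\Xbf,\bar a)\in D\}$ has probability zero. So the maps $(\xbf,\bar a)\mapsto(\xbf^\sigma,\bar a)$ preserve null sets, and we have a nonsingular action of $S_\infty$.

Every homomorphism from $S_\infty$ to a separable topological group is continuous \cite{KR}. In particular, the associated unitary representation on the separable space $L^2(m_k)$ is continuous. Applying this to square roots of densities gives, in total variation,
\begin{equation}\label{eq:continuity}
\lim_{n\to\infty}\ \sup_{\sigma\in S_{>n}}\|\sigma\mu-\mu\|=0\qquad\text{for every finite }\mu\ll m_k.
\end{equation}

By \cite[Theorem 1.1]{Tsankov}, which refines \cite{Nessonov}, a continuous nonsingular action of $S_\infty$ is a countable disjoint union of actions induced from probability-preserving actions of open subgroups. That is, modulo null sets the space has a countable partition whose cells are permuted by $S_\infty$, and each cell carries an equivalent probability measure invariant under its open stabilizer $V$. Assigning $I(V)$ to the points of that cell defines an $\I_k$-measurable finite set $\supp(\xbf,\bar a)\subset\Nb$ with two properties:
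\begin{itemize}
\item[(S1)] for each $\sigma$, $\supp(\xbf^\sigma,\bar a)=\sigma^{-1}\supp(\xbf,\bar a)$ almost everywhere;
\item[(S2)] on $\{\supp=I\}$, the measure $m_k$ is equivalent to a finite $S_{(I)}$-invariant measure $\lambda_{k,I}$.
\end{itemize}

The next proposition is the central step. It says that a symmetric sequence of subsets of one relation cannot escape to infinity. Given $\ell\geq1$, put $J_j=(j-1)\ell+[\ell]$. For finitary $\pi$, let $\hat\pi$ map each block $J_j$ increasingly onto $J_{\pi(j)}$.

\begin{prop}\label{prop:tight}
Let $B_1,B_2,\ldots\in\I_{k+1}$ satisfy $B_j(\xbf^{\hat\pi},\bar p)=B_{\pi(j)}(\xbf,\bar p)$ almost everywhere, for all $j$ and all finitary $\pi$. Fix $i\in\Nb$ and $\bar p\in\Zb^k$, and put $B_j^i=B_j(\Xbf,\bar p)\cap\dom X_i$. Then
\[
\inf_{F\subset\Zb\text{ finite}}\ \limsup_{j\to\infty}\ \Pb(B_j^i\neq\emptyset,\ B_j^i\cap F=\emptyset)=0.
\]
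\end{prop}

\begin{proof}
Apply Lemma \ref{lemma:selector} to $\cong$, and put $\A=s(X_i)$ and $G=\Aut(\A)$. Using part (a) of that lemma and back-and-forth, choose an isomorphism $\rho:\A\to X_i$ measurably. Let $C_j=\rho^{-1}B_j^i$. Call a set $D\subseteq\dom\A$, given as a Borel function of $\A$, \emph{tight} if
\[
\inf_{F\text{ finite}}\ \limsup_j\ \Pb(C_j\cap D\neq\emptyset,\ C_j\cap D\cap F=\emptyset)=0.
\]
It suffices to prove that $\dom\A$ is tight, since the random finite set $\rho(F)$ lies in a fixed finite set with high probability.

Say that $D$ is \emph{tight on} a Borel set $T$ of structures if it becomes tight when replaced by $\emptyset$ for $\A\notin T$. Finite unions of tight sets are tight. If $D$ is tight on each of countably many sets, it is tight on every Borel subset of their union.

\emph{Step 1: approximate exchangeability.} Fix a finite $B\subset\Zb$ and $\delta>0$. Consider Borel events $E(j_1,\ldots,j_r)$ about $(\A,C_{j_1},\ldots,C_{j_r})$ that are unchanged when one element of $G_B$ is applied to all the sets, and that imply that $B\subseteq\dom\A$ and that some $C_{j_l}$ is nonempty. We claim there is $j_0$ such that, for every such $E$,
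\begin{equation}\label{eq:approx}
|\Pb(E(j_1,\ldots,j_r))-\Pb(E(j_1',\ldots,j_r'))|\leq\delta
\end{equation}
whenever each of the two tuples consists of distinct indices greater than $j_0$.

List $B$ as a tuple $\bar b$. The event $E(j_1,\ldots,j_r)$ is an isomorphism-invariant property of $(\Xbf,\bar p,\rho\bar b)$, since it can be evaluated using any isomorphism $(\A,\bar b)\to(X_i,\rho\bar b)$. The existence of such an isomorphism is a Borel condition. Where it holds, the property can be stated with either ``some'' or ``every'' isomorphism, so it is Borel by Suslin's theorem. The law of $(\Xbf,\bar p,\rho\bar b)$, on the event where this is a pointed sequence, is absolutely continuous with respect to $m_{k+|B|}$. Take $j_0\geq i$ large, and apply \eqref{eq:continuity} to $\hat\pi$, where $\pi$ fixes $[j_0]$ and sends each $j_l$ to $j'_l$. This proves \eqref{eq:approx}.

\emph{Step 2: a countable union of $G_B$-invariant tight sets is tight.} Here all sets are empty unless $B\subseteq\dom\A$. Let $D=\bigcup_nD_n$, and let $E_N(j)$ be the event that $C_j$ meets $D$ but not $D_1\cup\cdots\cup D_N$. By \eqref{eq:approx},
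\[
\limsup_j\Pb(E_N(j))\leq\Pb(E_N(j_0+1))+\delta.
\]
The right side tends to $\delta$ as $N\to\infty$, and $D_1\cup\cdots\cup D_N$ is tight. So $D$ is tight.

\emph{Step 3: the induction.} For each $a\in\Zb$ and finite $B\subset\Zb$, choose a Borel set $T_{a,B}$ of structures containing $a$ and $B$ on which the orbit $G_Ba$ is tight, and which has maximal probability among such sets. Every other such set is almost surely contained in $T_{a,B}$. Define
\[
t(B)=\{a\in\dom\A:\ \A\in T_{ga,gB}\text{ for all }g\in G\}.
\]
This assignment is $G$-equivariant, and it is Borel in $\A$ by Lemma \ref{lemma:selector}(a). By Step 2,
\begin{equation}\label{eq:subset}
\text{every $G_B$-invariant subset of $t(B)$ that is Borel in $\A$ is tight.}
\end{equation}
Fix $a$ and $B$. We show that $O=G_Ba$ is tight on the Borel set where it satisfies one of (R0)--(R2) for $t$. Case (R0) is trivial. Case (R1) follows by applying \eqref{eq:subset} to $Bc$ for each of the countably many $c$.

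In case (R2), take $O$ to be empty where (R2) fails. Put $L(u)=O\cap t(Bu)$ for $u\in O$, and $L(u)=\emptyset$ otherwise. Each $L(u)$ is tight by \eqref{eq:subset}. Write $j\to j'$ if $C_j$ meets $O$ and $L(u)$ meets $C_{j'}$ for every $u\in C_j\cap O$. This relation is $G_B$-invariant.

If $C_j$ and $C_{j'}$ both meet $O$, then $j\to j'$ or $j'\to j$. Indeed, if $u\in C_j\cap O$ and $L(u)$ misses $C_{j'}$, then (R2) gives $u\in L(v)$ for every $v\in C_{j'}\cap O$. So among any $r+1$ indices there is at most one whose set meets $O$ and which receives no arrow from the others. Fix distinct $j_1,\ldots,j_r>j_0$. By \eqref{eq:approx}, for all large $j$,
\[
\Pb(C_j\text{ meets }O\text{, and }j_l\to j\text{ for no }l\leq r)\leq\frac1{r+1}+\delta.
\]
Choose a finite $F$ such that, with probability at least $1-\delta$, each $C_{j_l}$ that meets $O$ also meets $O\cap F$. The set $L=\bigcup_{u\in F}L(u)$ is a tight subset of $O$, and
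\[
\limsup_j\Pb(C_j\text{ meets }O\text{ but not }L)\leq\frac1{r+1}+2\delta.
\]
Since $r$ and $\delta$ are arbitrary, $O$ is tight.

By maximality, almost surely $\A\in T_{a,B}$ for all pairs $(a,B)$ whose orbit satisfies one of (R0)--(R2). These conditions are preserved by $G$, so $t$ almost surely obeys the rules of Lemma \ref{lemma:rank}. Hence $t(\emptyset)=\dom\A$ almost surely, and this set is tight by \eqref{eq:subset}.
\end{proof}

The \emph{core} of $\xbf$ is the set of elements lying in at least two of its terms. These will be the recurring elements of the representation.

\begin{prop}\label{prop:core}
On the set of $(\xbf,\bar a)$ with all entries of $\bar a$ in the core, $m_k$ is equivalent to a finite $S_\infty$-invariant measure $\lambda_k$. Almost surely every core element of $\Xbf$ lies in infinitely many terms.
\end{prop}

\begin{proof}
Let $B_j(\xbf,\bar p)=\{c:j\in\supp(\xbf,\bar p,c)\}$. By (S1), Proposition \ref{prop:tight} applies with $\ell=1$. Each $c$ lies in finitely many of these sets, so $\Pb(B_j^i\neq\emptyset)\to0$ for each $i$ and $\bar p$. Fix $i$, and put
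\[
N_j=\{(\xbf,\bar p):B_j(\xbf,\bar p)\cap\dom x_i\neq\emptyset\}.
\]
Then $m_k(N_j)\to0$, and so $\lambda_{k,I}(N_j)\to0$. By (S2), $\lambda_{k,I}(N_j)$ is the same for all $j\notin I\cup\{i\}$, so it is zero for these $j$. Thus, almost everywhere,
\[
\supp(\xbf,\bar p,c)\subseteq\supp(\xbf,\bar p)\cup\{i\}\qquad\text{for }c\in\dom x_i.
\]
For a core element $c$, two values of $i$ are available, so adding $c$ does not enlarge the support. The empty tuple has empty support, because $\Pb(j\in\supp\Xbf)$ is constant in $j$ and tends to zero. Hence core tuples have empty support, and we can take $\lambda_k$ to be the restriction of $\lambda_{k,\emptyset}$ to them.

Under $\lambda_1$, the indicators of $a\in\dom x_i$, $i\geq1$, are exchangeable and not all zero. So infinitely many of them equal $1$.
\end{proof}

Suppose now that the core is almost surely infinite. Relabel $\Xbf$ measurably so that its core is $\Zb_+$, and normalize each $\lambda_k$ to a probability measure. Let $\pi_N$ be uniform in $\Sym([N])$ and independent of $\Xbf$. Let $\mu_k$ and $\mu_{k,N}$ be the laws on $\I_k$ of $(\Xbf,1,\ldots,k)$ and $(\Xbf^{\pi_N},1,\ldots,k)$. The densities $d\mu_{k,N}/d\lambda_k$ form a reverse martingale in $N$. Therefore
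\begin{equation}\label{eq:average}
\mu_{k,N}\longrightarrow\bar\mu_k\ll\lambda_k\qquad\text{in total variation.}
\end{equation}
The probability measures $\bar\mu_k$ are consistent in $k$. They are invariant under finitary permutations, and hence under $S_\infty$ by \eqref{eq:continuity}.

Averaging makes the first $k$ names exchangeable with the structure. We must still show that no elements are lost in the limit. For a set $D\in\I_{k+1}$ of core tuples and $J\geq k$, let $M_J(D)\in\I_J$ be the event that $D(\xbf,a_1,\ldots,a_k)$ is nonempty but contains none of $a_1,\ldots,a_J$.

\begin{prop}\label{prop:witness}
For every such $D$, $\bar\mu_J(M_J(D))\to0$ as $J\to\infty$.
\end{prop}

\begin{proof}
Assume first that $D$ is $S_{>n}$-invariant modulo null sets. Then $D(\xbf^\sigma,\bar p)$ depends, up to a null set, only on $\sigma|_{[n]}$. Take blocks of length $\ell=n$, let $\sigma_j$ map $[n]$ increasingly onto the $j$th block, and put $B_j(\xbf,\bar p)=D(\xbf^{\sigma_j},\bar p)$. These sets satisfy the hypothesis of Proposition \ref{prop:tight}. Abbreviate $B_j(\Xbf,1,\ldots,k)$ to $B_j$.

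Let $H_r\in\I_k$ be the event that $D(\xbf,\bar p)$ is nonempty and misses $\dom x_{n+1}\cup\cdots\cup\dom x_{n+r}$. By Proposition \ref{prop:core}, $\lambda_k(H_r)\to0$. For large $j$, the event that $B_j$ is nonempty and misses $\dom X_1\cup\cdots\cup\dom X_r$ is a translate of $H_r$. Since $\lambda_k$ is invariant and $\mu_k\ll\lambda_k$, its probability is small for large $r$, uniformly in such $j$. Applying Proposition \ref{prop:tight} for $i=1,\ldots,r$ gives
\begin{equation}\label{eq:blocks}
\lim_{J\to\infty}\ \limsup_j\ \Pb(B_j\neq\emptyset,\ B_j\cap[J]=\emptyset)=0.
\end{equation}
Fix $J$. The probability $q(\sigma)=\Pb((\Xbf^\sigma,1,\ldots,J)\in M_J(D))$ depends only on $\sigma|_{[n]}$. By \eqref{eq:continuity}, its oscillation over $\{\sigma:\sigma([n])\cap[r]=\emptyset\}$ tends to zero as $r\to\infty$. This set contains $\sigma_j$ for large $j$, and it contains $\pi_N$ with probability tending to one. So $q(\sigma_j)\to\bar\mu_J(M_J(D))$, and \eqref{eq:blocks} proves the claim in this case.

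For general $D$, let $\mathcal{F}_n\subseteq\I_{k+1}$ consist of the sets that are $S_{>n}$-invariant modulo null sets. The union of the spaces $L^2(\mathcal{F}_n,\lambda_{k+1})$ is dense. Indeed, by continuity the closed convex hull of the $S_{>n}$-orbit of a vector has small diameter for large $n$, and its element of least norm is invariant. Hence $h_n=\lambda_{k+1}(D\mid\mathcal{F}_n)$ converges to $1_D$ almost everywhere.

Fix $\delta\in(0,1)$, and let $D_n$ be the set of core tuples where $h_n>1-\delta$. Almost every point of $D$ lies in $D_n$ for all large $n$. So we can choose $n$ with
\[
\bar\mu_k\big(D(\xbf,\bar a)\neq\emptyset,\ D_n(\xbf,\bar a)=\emptyset\big)<\delta.
\]
Under $\bar\mu_J$, let $c$ be the first of $a_1,\ldots,a_J$ that lies in $D_n(\xbf,a_1,\ldots,a_k)$, if there is one. Let $\beta$ be the sub-probability law of $(\xbf,a_1,\ldots,a_k,c)$. It is $S_{>n}$-invariant, absolutely continuous with respect to $\lambda_{k+1}$, and carried by $D_n$. Its density is therefore $\mathcal{F}_n$-measurable, and $\beta(D^c)=\int(1-h_n)\,d\beta\leq\delta$. Thus
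\[
\bar\mu_J(M_J(D))\leq\bar\mu_J(M_J(D_n))+2\delta.
\]
The first case applies to $D_n$, which completes the proof.
\end{proof}

We now drop the standing assumptions and state the main result.

\begin{thm}\label{thm:main}
Let $\R$ be an isomorphism-closed Borel class of countable structures in a countable relational signature.

\textup{(I)} The following are equivalent.
\begin{itemize}
\item[(a)] Every relationally exchangeable $\Xbf_{\cong}$ with terms in $\R$ has law $\varepsilon_\phi$ for some $\phi$.
\item[(b)] The relation $\cong_+$ on $\R$ does not contain $E_0$, and no $\Aut(\A)$, $\A\in\R$, involves $S_\infty$.
\end{itemize}

\textup{(II)} The following are equivalent.
\begin{itemize}
\item[(a)] Every locally exchangeable $\Xbf_{\cong}$ with terms in $\R$ has law $\varepsilon_\phi$ for some $\phi$.
\item[(b)] Every locally exchangeable $\Xbf_{\cong}$ with terms in $\R$ agrees with some $\varepsilon_\phi$ on local events.
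\item[(c)] The relation $\cong$ on $\R$ does not contain $E_0$, and every $\Aut(\A)$, $\A\in\R$, has only finite orbits.
\end{itemize}
\end{thm}

\begin{proof}
In (II), (a)$\Rightarrow$(b) is trivial, (b)$\Rightarrow$(c) follows from Propositions \ref{prop:orbit} and \ref{prop:E0}(i), and (c)$\Rightarrow$(a) is Proposition \ref{prop:compact}. In (I), (a)$\Rightarrow$(b) follows from Propositions \ref{prop:involve} and \ref{prop:E0}(ii).

Assume (I)(b), and let $\Xbf_{\cong}$ be relationally exchangeable. Conditioning on the size of the core preserves relational exchangeability, and the laws $\varepsilon_\phi$ are closed under mixtures. So we may assume, after relabeling, that the core is a fixed set $K$, equal to $[n]$ for some $n\geq0$ or to $\Zb_+$, and that all other elements are non-positive.

Apply Lemma \ref{lemma:selector} to $\cong_+$, and put $Z=s(\Cc)$ and $Y_i=s(X_i)$. Each non-positive element lies in only one term, so $\Ybf^\dagger\cong\Xbf$. The group $\Sym(K)$ acts on the Borel set $Z$ by $g\cdot\A=s(g\A)$, and diagonally on $Z^{\Nb}$. This action preserves the isomorphism type of $\ybf^\dagger$. A different relabeling of $\Xbf$ with core $K$ changes $\Ybf$ only by this action, and replacing $\Xbf$ by $\Xbf^\sigma$ replaces $\Ybf$ by $\Ybf^\sigma$.

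If $K$ is finite, take an independent uniform $g\in\Sym(K)$. The conditional law of $g\cdot\Ybf$ given $\Xbf$ is an isomorphism-invariant Borel function of $\Xbf$. Hence $g\cdot\Ybf$ is exchangeable, and we are done.

Let $K=\Zb_+$. By (D4), regard $Z$ as an invariant Borel subset of some $\Mod(L_0)$. Then $Z^{\Nb}$ is an invariant Borel subset of $\Mod(L_0)^{\Nb}=\Mod(L)$, where $L$ consists of countably many copies of $L_0$. For a formula $\psi$ of $L_{\omega_1\omega}$ with parameters in $[k]$, let $[\psi]\subseteq\Mod(L)$ be its set of models. By equivariance, whether $\Ybf\in[\psi]$ is decided by an $\I_k$-event about $(\Xbf,1,\ldots,k)$.

Let $Q_N$ be the law of $\Ybf^{\pi_N}$. By \eqref{eq:average}, $Q_N([\psi])$ converges for every $\psi$. This includes all clopen sets, so $Q_N$ converges weakly to a probability measure $Q$ on the compact space $\Mod(L_0)^{\Nb}$. The measure $Q$ is exchangeable.

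For Borel $S$, put $\|S\|=Q(S)+\limsup_NQ_N(S)$. We claim that for every $\psi$ with finitely many parameters,
\begin{equation}\label{eq:clopen}
\inf\{\|[\psi]\,\triangle\,C\|:C\text{ clopen}\}=0.
\end{equation}
We use induction on $\psi$. Atomic formulas define clopen sets, and \eqref{eq:clopen} is preserved by finite Boolean operations. For a countable disjunction with parameters in $[k]$, countable additivity of $Q$ and $\bar\mu_k$, together with \eqref{eq:average}, gives
\[
\Big\|\big[\textstyle\bigvee_n\psi_n\big]\setminus\bigcup_{n\leq J}[\psi_n]\Big\|\longrightarrow0.
\]
For an existential quantifier, countable additivity of $Q$, \eqref{eq:average} and Proposition \ref{prop:witness} give
\[
\Big\|[\exists v\,\psi(v)]\setminus\textstyle\bigcup_{c\leq J}[\psi(c)]\Big\|\longrightarrow0.
\]
This proves \eqref{eq:clopen}. It follows that $Q([\psi])=\lim_NQ_N([\psi])$ for every $\psi$.

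If $\psi$ has no parameters, relational exchangeability gives $Q_N([\psi])=\Pb(\Ybf\in[\psi])$ for all $N$. By (D4), $Q$ therefore agrees with the law of $\Ybf$ on all $\Sym(\Zb_+)$-invariant Borel sets. These include $Z^{\Nb}$ and, for each invariant event $B$, the set $\{\ybf\in Z^{\Nb}:\ybf^\dagger\in B\}$. So a sequence $\Ybf'$ with law $Q$ is an exchangeable sequence in $\R$, and $(\Ybf')^\dagger_{\cong}$ has the same law as $\Xbf_{\cong}$. We take $\phi$ to be its de Finetti measure.
\end{proof}

\subsection{Special cases}

Classes of finite structures satisfy (II)(c), which recovers \cite[Theorem 2.6]{CD}. So does the class of rooted, connected, locally finite graphs, which includes one-sided infinite paths and ego networks of infinite radius. The orbits are finite because balls about the root are finite. Isomorphism is smooth because these balls determine the rooted graph, by K\"onig's lemma. Without a root we have the following criterion.

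\begin{cor}\label{cor:graphs}
Let $\R$ be an isomorphism-closed Borel class of connected, locally finite graphs, directed or not. Every relationally exchangeable structure with terms in $\R$ has a law $\varepsilon_\phi$ if and only if isomorphism on $\R$ is smooth.
\end{cor}

\begin{proof}
Isomorphism is Borel on $\R$, as one sees by trying all roots. Necessity then follows from (D1) and Proposition \ref{prop:E0}(i).

Conversely, each $\Aut(\A)$ has a compact open subgroup, namely a vertex stabilizer. This property passes to closed subgroups and their Polish quotients, and $S_\infty$ does not have it. Suppose that $E_0$ reduces to $\cong_+$. On a set of full measure, the values of the reduction have a fixed positive set $K$. If $K=\emptyset$, then $\cong_+$ coincides there with $\cong$. Otherwise the $\cong_+$-class is determined by the $\cong_+$-classes of the finite balls about $\min K$. In both cases $E_0$ would be smooth on a set of full measure, contrary to (D1). So (I)(b) holds.
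\end{proof}

The corollary applies to the class of all vertex-transitive, connected, locally finite graphs, since the balls about any vertex determine such a graph. This class contains the two-sided path, the lattices $\Zb^d$ and the regular trees. Each of these has an infinite orbit, so by Proposition \ref{prop:orbit} invariance under finitary permutations is not enough for any of them.

Next, attach a leaf to the path $\Zb$ at each point of a set $S\subseteq\Zb$. Two of these trees are isomorphic exactly when their sets differ by a translation or a reflection. Under fair-coin measure this relation is ergodic and has null classes, so it is not smooth. The representation therefore fails for trees of maximum degree three. It also fails for bare infinite sets, whose automorphism group is $S_\infty$.

Finally, $\cong_+$ cannot be replaced by $\cong$ in (I)(b), even for a single isomorphism class. Let $\A$ be the directed path $\Zb$, with one further element for each residue class modulo each power of $2$ and with the membership relation. Then $\Aut(\A)=\Zb$. For a $2$-adic integer $w$, give the name $k$ to its residue modulo $2^k$, for every $k\geq1$, and make all other elements non-positive. Two such structures are $\cong_+$-equivalent exactly when the $2$-adic integers differ by an ordinary integer. This relation is ergodic for Haar measure and has null classes, so it contains $E_0$. Thus the representation fails for copies of $\A$, although it holds for the directed path, which has the same automorphism group.

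\section{Concluding}

Finiteness does two jobs in the theorem of Crane and Dempsey. It lets a relation with named recurring elements be treated as a point of a standard Borel space, and it prevents the index set from being encoded in the symmetries of a single relation. The two conditions in Theorem \ref{thm:main}(I) are exactly what these jobs require. For modeling, the theorem says when conditionally independent sampling with blips follows from exchangeability and when it is an additional assumption.

The theorem concerns classes of relations. For a class that fails the criterion, it gives laws outside the family $\varepsilon_\phi$ but does not classify them. Any such classification would have to account for the example in Lemma \ref{lemma:game}, where the failure occurs without any overlap between the relations.

\end{document}
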